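# A Short Convergence Proof for Nonconvex Nonsmooth Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Zhang, Zhang, Gu and Chang for the zeroth-order mini-batch stochastic proximal gradient method (ZO-MB-SPG). A proximal step minimizes the objective plus a smooth, strongly convex function. The gradient of that function is the estimation error at the old iterate, and minus a subgradient of the objective at the new one. Comparing its two values settles the optimization part in one chain of three inequalities. The estimation error is then bounded by integrating along a Gaussian rotation. The argument proves the theorem with its stated hypotheses and constants, and gives a smaller bound in every term.

**CCS CONCEPTS:** Theory of computation → Continuous optimization.

**KEYWORDS:** Zeroth-order methods, proximal gradient, nonconvex regularization

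## 1 INTRODUCTION

A language model offered through an API can be tuned only by querying its outputs. Query costs grow with the number of tuned parameters, so it is useful to identify a few good search directions. Zhang et al. [12] do this by minimizing $F=f+r$, where $f$ is a smooth expected loss and $r$ is a sparsity penalty that may be nonconvex and discontinuous. Their method, ZO-MB-SPG, takes proximal steps along finite-difference estimates $g_t$ of $\nabla f(x_t)$. Their main theorem bounds the stationarity of its output and implies that $O(d/\epsilon^4)$ queries suffice in dimension $d$.

The published proof, however, is a long calculation. It derives and combines two summed estimates involving the step lengths $\|x_{t+1}-x_t\|$, and then imports several Gaussian smoothing bounds. It also establishes slightly less than the theorem states (Remark 1).

We replace this calculation with a direct argument. Our contributions are these:

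- We bound stationarity after one step by the decrease of $F$ and the gradient error. The step length is never estimated, and there are no cross terms to absorb.
- We prove the required estimator bound from elementary Gaussian identities. Only the expected loss needs a Lipschitz gradient.
- We obtain [12, Theorem 1] as stated. Its coefficients $c_1,c_2$, which are unbounded over the allowed step sizes, can be replaced by absolute constants.

## 2 RELATED WORKS

### 2.1 Stochastic Proximal Gradient Methods

Ghadimi et al. [3] analyze mini-batch proximal methods with convex regularizers. Xu et al. [11, Theorem 2] allow nonconvex regularizers. The optimization part of the proof in [12], including $c_1$ and $c_2$, follows theirs. Gao et al. [2, Lemmas 2 and 4] give a shorter calculation for differentiable or convex regularizers. It also passes through the step length, and its coefficient of the objective decrease exceeds $c_2/\eta$ for small step sizes $\eta$.

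The closest precedent for our one-step argument is Mairal's proof of [5, Proposition 2.1]. For a surrogate that majorizes the objective, he bounds the squared gradient of the surrogate error by its value. A surrogate built from an inexact gradient need not majorize. We measure its failure to do so by the standard gradient inequality for strongly convex functions, which goes back to Polyak [8].

### 2.2 Black-Box Gradient Estimation

Nesterov and Spokoiny [6] develop the Gaussian smoothing bounds that [12] uses through Huang et al. [4]. Our computation of the estimator's mean is the usual one from that literature. Shamir [10] shows by concentration of measure that symmetric differences have a second moment linear in $d$ even for nonsmooth Lipschitz losses. Akhavan et al. [1] use a Poincaré-type inequality for a related estimator. We use instead the rotation argument of Maurey and Pisier [7], run through a half turn so that it joins a direction to its negative.

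## 3 PROOF STRATEGY

### 3.1 Brief Review of the Existing Proof

The argument of [11, 12] starts from a descent inequality containing an inner product of the gradient error and the step. Young's inequality and a summation bound the sum of squared step lengths. The argument then returns to the descent inequality, completes a square to expose a subgradient, estimates the remaining terms, and sums again. The first sum is substituted into the second. Finally, [12] inserts the cited bounds on the gradient error.

### 3.2 Our Argument

Let $q$ be the proximal objective minus $F$. The regularizer cancels in this difference, leaving a smooth, strongly convex function. Hence $q-\inf q$ is comparable to $\|\nabla q\|^2$ everywhere. It measures the gradient error at the old iterate and controls stationarity at the new one. Since the step minimizes $F+q$, the function $q$ can rise by no more than $F$ falls. This gives the entire one-step analysis.

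For the estimator, we join the two query points by a random arc along which position and velocity are independent Gaussians. The mean square of the derivative along the arc then reduces to Gaussian moments of order at most four.

## 4 OPTIMIZATION ALGORITHM

This section fixes the setting of [12] and states the result. The complete proof is in Appendix A.

### 4.1 Notations and Definitions

All norms are Euclidean. When $F(x)$ is finite, the Fréchet subdifferential $\hat\partial F(x)$ consists of the vectors $w$ for which

$$F(y)\ge F(x)+\langle w,y-x\rangle+o(\|y-x\|)\qquad\text{as }y\to x.$$

Stationarity is measured by $\operatorname{dist}(0,\hat\partial F(x))$.

### 4.2 Problem Formulation and Gradient Estimation

The problem is

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_\xi f(x;\xi),$$

where each $f(\cdot\,;\xi)$ is differentiable and $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. For $\mu>0$ and a direction $u\sim\mathcal N(0,I_d)$ independent of $\xi$, put

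$$G(x;\xi,u)=\frac{f(x+\mu u;\xi)-f(x-\mu u;\xi)}{2\mu}\,u .$$

### 4.3 The Method and Its Convergence

**Algorithm 1** (ZO-MB-SPG, Algorithm 2 of [12]).

> **Input:** $x_0$, parameters $\eta,\mu>0$, and integers $m,T\ge1$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $m$ fresh independent copies $(\xi_i,u_i)$ of $(\xi,u)$.
> 2. Set $g_t=\frac1m\sum_{i=1}^m G(x_t;\xi_i,u_i)$.
> 3. Choose $x_{t+1}\in\operatorname{argmin}_y\big\{r(y)+\frac1{2\eta}\|y-x_t+\eta g_t\|^2\big\}$.
>
> **Output:** $x_R$, with $R$ drawn independently and uniformly from $\{1,\dots,T\}$.

The hypotheses are those of [12].

**Assumption 1.** *There are finite constants $\sigma,L,M>0$ and $\Delta\ge0$ such that:*

1. *$\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for every $x\in\mathbb R^d$;*
2. *$F(x_0)-\inf F\le\Delta$;*
3. *$f$ is differentiable and $\nabla f$ is $L$-Lipschitz;*
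4. *$\|\nabla f(x_t)\|\le M$ at every iterate.*

**Assumption 2.** *The minimum in step 3 is attained, and a minimizer can be computed.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta=c/L$ with $0<c<\frac12$. Then*

$$\mathbb E\operatorname{dist}(0,\hat\partial F(x_R))^2\le\frac{30(d+1)(\sigma^2+M^2)}{m}+33(d+1)^2L^2\mu^2+\frac{3\Delta}{\eta T}.\tag{1}$$

*In particular, the bound of [12, Theorem 1] holds: with $c_1=\frac{2c(1-2c)+2}{c(1-2c)}$ and $c_2=\frac{6-4c}{1-2c}$,*

$$\mathbb E\operatorname{dist}(0,\hat\partial F(x_R))^2\le c_1\frac{4(d+4)(\sigma^2+M^2)}{m}+(d+6)^3L^2\mu^2+c_2\frac{\Delta}{\eta T}.\tag{2}$$

**Corollary 1.** *In the setting of Theorem 1, let $\epsilon>0$ and take*

$$m\ge\frac{90(d+1)(\sigma^2+M^2)}{\epsilon^2},\qquad \mu\le\frac{\epsilon}{10(d+1)L},\qquad T\ge\frac{9\Delta}{\eta\epsilon^2}.$$

*Then each term on the right of (1) is at most $\epsilon^2/3$. Thus $2mT=O(d/\epsilon^4)$ function evaluations suffice for $\mathbb E\operatorname{dist}(0,\hat\partial F(x_R))^2\le\epsilon^2$.*

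**Remark 1.** The proof in [12] differs from the statement (2) in two respects. First, its final bound has an extra factor $c_1$ on the $\mu^2$ term. Second, it uses the estimate

$$\mathbb E_u\|G(x;\xi,u)\|^2\le2(d+4)\|\nabla f(x;\xi)\|^2+\tfrac12(d+6)^3L^2\mu^2,$$

which is valid for $L$-smooth sample losses but does not follow from Assumption 1. For example, take $d=1$, a uniform random sign $\xi$, and $f(y;\xi)=\xi\sigma\,(y-K^{-1}\arctan Ky)$. Then $f\equiv0$ and the sample derivatives are bounded by $\sigma$. At $x=0$, the left side tends to $3\sigma^2$ as $K\to\infty$, while the right side is $343L^2\mu^2/2$, which is smaller for small $\mu$. Our proof needs neither the extra factor nor the extra smoothness.

## 5 CONCLUSIONS

The convergence theorem for ZO-MB-SPG follows from a comparison of two values of a strongly convex function and one Gaussian moment calculation. The comparison holds for any gradient estimate and every step size $\eta<1/L$. It therefore also gives a short proof of the first-order result [11, Theorem 2].

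## APPENDIX

## A PROOF OF THEOREM 1

**Step 1: one proximal step.** Fix $t$ and define

$$q(y)=\frac1{2\eta}\|y-x_t+\eta g_t\|^2-f(y),\qquad\text{so that}\qquad\nabla q(x_t)=g_t-\nabla f(x_t).$$

The point $x_{t+1}$ minimizes $F+q$. Thus $F(y)-F(x_{t+1})\ge q(x_{t+1})-q(y)$ for all $y$, and so $-\nabla q(x_{t+1})\in\hat\partial F(x_{t+1})$ by definition.

Since $\nabla f$ is Lipschitz with constant $L=c/\eta$, for all $y$ and $h$ we have

$$\langle\nabla q(y),h\rangle+\frac{1-c}{2\eta}\|h\|^2\le q(y+h)-q(y)\le\langle\nabla q(y),h\rangle+\frac{1+c}{2\eta}\|h\|^2.$$

Taking the infimum over $h$ in each expression shows that $q_*=\inf q$ is finite and that

$$\frac{\eta\|\nabla q(y)\|^2}{2(1+c)}\le q(y)-q_*\le\frac{\eta\|\nabla q(y)\|^2}{2(1-c)}.$$

Use the left inequality at $x_{t+1}$, then the minimality of $x_{t+1}$, then the right inequality at $x_t$:

$$\begin{aligned}
\frac{\eta\operatorname{dist}(0,\hat\partial F(x_{t+1}))^2}{2(1+c)}
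&\le q(x_{t+1})-q_*\\
&\le F(x_t)-F(x_{t+1})+q(x_t)-q_*\\
&\le F(x_t)-F(x_{t+1})+\frac{\eta\|g_t-\nabla f(x_t)\|^2}{2(1-c)}.
\end{aligned}\tag{3}$$

**Step 2: the gradient error.** Condition on $x=x_t$ and write $G=G(x;\xi,u)$. Take $v\sim\mathcal N(0,I_d)$ independent of $(\xi,u)$, and set

$$u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=\frac{du_\theta}{d\theta}=-u\sin\theta+v\cos\theta.$$

The pair $(u_\theta,v_\theta)$ is a rotation of $(u,v)$. It therefore has the same law, and $\|u\|^2\le\|u_\theta\|^2+\|v_\theta\|^2$. Since $u_0=u$ and $u_\pi=-u$, the fundamental theorem of calculus and Cauchy–Schwarz give

$$\|G\|^2\le\frac\pi4\int_0^\pi\big(\|u_\theta\|^2+\|v_\theta\|^2\big)\,\langle\nabla f(x+\mu u_\theta;\xi),v_\theta\rangle^2\,d\theta.$$

(The inequality $|\psi(\pi)-\psi(0)|\le\int_0^\pi|\psi'|$ holds for every everywhere differentiable $\psi$, even if $\psi'$ is discontinuous [9, Theorem 7.21].)

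The expectation of the integrand does not depend on $\theta$, so we evaluate it at $\theta=0$. For fixed $a$, we have $\mathbb E\langle a,v\rangle^2=\|a\|^2$ and $\mathbb E[\|v\|^2\langle a,v\rangle^2]=(d+2)\|a\|^2$. Also $\mathbb E\|u\|^2=d$ and $\mathbb E\|u\|^4=d(d+2)$, while Assumption 1 gives

$$\mathbb E_\xi\|\nabla f(x+\mu u;\xi)\|^2\le\sigma^2+(M+L\mu\|u\|)^2\le2\big(\sigma^2+M^2+L^2\mu^2\|u\|^2\big).$$

Integrating over $v$, then $\xi$, then $u$, we obtain

$$\begin{aligned}
\mathbb E\|G\|^2&\le\frac{\pi^2}{2}\,\mathbb E\Big[(\|u\|^2+d+2)\big(\sigma^2+M^2+L^2\mu^2\|u\|^2\big)\Big]\\
&=\pi^2\big[(d+1)(\sigma^2+M^2)+d(d+2)L^2\mu^2\big].
\end{aligned}$$

By symmetry of $u$ and Gaussian integration by parts, which applies because $\nabla f$ is Lipschitz,

$$\mathbb EG=\mu^{-1}\,\mathbb E[f(x+\mu u)\,u]=\mathbb E\nabla f(x+\mu u).$$

Hence $\|\mathbb EG-\nabla f(x)\|^2\le dL^2\mu^2$. Since $g_t$ averages $m$ independent copies of $G$, and $\pi^2<10$,

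$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le\frac{\mathbb E\|G\|^2}{m}+dL^2\mu^2\le\frac{10(d+1)(\sigma^2+M^2)}{m}+11(d+1)^2L^2\mu^2.\tag{4}$$

The last expression is deterministic, so the bound also holds without conditioning.

**Step 3: summation.** Average (3) over $t=0,\dots,T-1$, use $F(x_0)-F(x_T)\le\Delta$, and take expectations:

$$\mathbb E\operatorname{dist}(0,\hat\partial F(x_R))^2\le\frac{1+c}{1-c}\cdot\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t-\nabla f(x_t)\|^2+2(1+c)\frac{\Delta}{\eta T}.$$

Both $\frac{1+c}{1-c}$ and $2(1+c)$ are less than $3$, so (4) gives (1).

Finally, (1) implies (2) term by term. We have $c_1=2+\frac{2}{c(1-2c)}\ge18$ and $c_2=2+\frac4{1-2c}\ge6$. The arithmetic–geometric mean inequality for $\frac{d+1}2,\frac{d+1}2,5$ gives $(d+6)^3\ge\frac{135}{4}(d+1)^2\ge33(d+1)^2$. ∎
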